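# Exact Factorization with Many Views: A Rotation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex multiview learning ties several dictionaries to one shared code. The model can be trained globally for two views, but its boosting oracle is NP-hard in general, and we show that the semidefinite relaxation of this oracle has a gap already for three. Our main finding is that the learning problem is nevertheless tractable for any number $k$ of views, provided the views differ in at least $Ck$ directions, as measured by stable rank. A solution of the relaxation can then be *rotated*, in polynomial time, into a global solution whose number of factors equals its rank. The reason is a new theorem on matrices: $k$ traceless symmetric matrices can be given zero diagonals by one orthogonal change of basis whenever all their nonzero combinations have stable rank at least $Ck$. Without this hypothesis, the diagonals of normalized $d\times d$ matrices can still be made $O(k/d)$. Both bounds are optimal up to constants.

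## 1 Introduction

This paper concerns latent factor models for data observed through several views, such as the text, images and audio attached to the same objects. Each view has its own dictionary, all views share one code, and every dictionary column is bounded separately in each view. When the number of factors is free, training becomes a convex problem regularized by a matrix norm [1–3]. The difficulty lies in computing with this norm.

The case of two views was settled in [2, 3]. Zhang, Yu and Schuurmans [1] proposed to go further by boosting, which needs an oracle that maximizes a convex quadratic over a product of $k$ balls. That oracle is NP-hard when $k$ is part of the input [4]. Algebraic methods solve it in polynomial time for each fixed $k$, with an exponent that grows with $k$ [5–7]. The semidefinite relaxation in [1] was claimed to be exact for two views and a constant term, but Section 2 gives a counterexample.

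We bypass the oracle. The relaxed learning problem is invariant under rotations of the factors, while the original problem is not. The gap between them disappears if some rotation makes every factor divide its energy among the views in the same proportions. This amounts to giving several traceless matrices zero diagonals simultaneously.

For one matrix this is always possible [8], a fact closely tied to the rank-one decomposition of Sturm and Zhang [9]. For two real matrices, all but two diagonal entries can be cleared [10, 11], and the complex field accommodates a few more matrices [12]. For general $k$, Barvinok and Rudelson [13] obtain *one* nonzero common zero of the quadratic forms under a spectral condition. For random $d\times d$ matrices their condition requires $k=O(\sqrt d)$. Algorithms for finding one solution of a random system are studied in [14], and exactness of relaxations under a Kronecker product structure in [15].

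Our main contribution, in Section 3, is an entire *orthonormal basis* of common zeros. Up to the value of a constant, our hypothesis is weaker than that of [13], and it allows $k$ proportional to $d$. It is also optimal up to a constant. Choosing the basis greedily does not suffice, since the last vectors face more equations than they have degrees of freedom. We instead optimize all vectors together and prove that local search cannot get stuck.

Section 4 applies this theorem to multiview learning. To our knowledge, it gives the first exactness guarantee for this model that comes with a running time polynomial in the number of views. It covers a Gaussian latent model as soon as the latent dimension exceeds a constant multiple of $k$.

Our exactness condition concerns high dimensional views. It does not cover the scalar label views of [1], for which we obtain only an additive bound. The constants are large and have not been optimized.

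**Notation** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm sp}$, $\|\cdot\|_{\rm tr}$ for the Frobenius, spectral and trace norms. The stable rank of $A\ne0$ is ${\rm sr}(A)=\|A\|_F^2/\|A\|_{\rm sp}^2$. For a linear space $\mathcal S$ of matrices, ${\rm sr}(\mathcal S)$ is the minimum over its nonzero elements, and ${\rm sr}(\{0\})=\infty$. For symmetric $A$, we write $A=A_+-A_-$ for the split into positive and negative parts, and $A|_{\mathcal W}$ for the compression to a subspace $\mathcal W$. The letters $c,C$ denote positive absolute constants that may change between uses. Running times count operations in real arithmetic.

## 2 The Multiview Framework and Its Relaxation

Let $U$ stack the dictionaries $U_1,\dots,U_k$, and let $X=UV$ stack the reconstructions $X_t=U_tV$. Given a convex loss $L$ and $\lambda>0$, the model of [1, Section 4] with Euclidean norms is

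$$\min_{U,V}\ L(UV)+\lambda\sum_i\|V_{i:}\|\quad\text{s.t.}\quad\|(U_t)_{:i}\|\le1\ \text{ for all }t,i. \tag{1}$$

The number of factors, that is, of columns of $U$, is free. Rescaling each factor and applying the AM–GM inequality shows that (1) is equivalent to minimizing

$$g(U,V)=L(UV)+\frac\lambda2\Big(\sum_i\max_t\|(U_t)_{:i}\|^2+\|V\|_F^2\Big). \tag{2}$$

Exchanging the sum and the maximum gives the lower bound

$$\bar g(U,V)=L(UV)+\frac\lambda2\Big(\max_t\|U_t\|_F^2+\|V\|_F^2\Big). \tag{3}$$

With $P=UU'$ and $W=V'V$, minimizing $\bar g$ is the convex program

$$\min_{X,P,W}\ L(X)+\frac\lambda2\Big(\max_t{\rm tr}\,P_{tt}+{\rm tr}\,W\Big)\quad\text{s.t.}\quad\begin{pmatrix}P&X\\X'&W\end{pmatrix}\succeq0. \tag{4}$$

Its regularizer is the norm $\nu(X)=\min_{UV=X}\frac12(\max_t\|U_t\|_F^2+\|V\|_F^2)$.

### 2.1 The relaxed oracle has a gap

The squared dual norm of $\nu$ is the standard semidefinite relaxation of the oracle $\max_{\|u_t\|\le1}\|\sum_t\Lambda_t'u_t\|^2$. An exact relaxed oracle would therefore make (4) exact. However, the strong duality statement in [1, Section 4 and Appendix D] is false.

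**Proposition 1** *Let $a_0,a_1,a_2$ be unit vectors in $\mathbb R^2$ with sum zero, and let $\Gamma$ be their Gram matrix. Then*

$$\max_{|u_1|,|u_2|\le1}\|a_0+u_1a_1+u_2a_2\|^2=4,\qquad \max_{Y\succeq0,\ Y_{00}=1,\ Y_{11},Y_{22}\le1}\langle\Gamma,Y\rangle\ge\frac92 .$$

Indeed, the first maximum is attained at signs, where the values are $0,4,4,4$. For the second, take $Y=\Gamma$.

### 2.2 The rotation algorithm

For orthogonal $O$, the map $(U,V)\mapsto(UO,O'V)$ preserves $\bar g$ but can change $g$. Algorithm 1 uses this freedom.

> **Algorithm 1: Relax and rotate.**
>
> 1. Solve (4) and factor its solution as $X=UV$, with $r={\rm rank}(X)$ factors.
> 2. Form $\mathcal S(U)=\{A\in{\rm span}(U_1'U_1,\dots,U_k'U_k):{\rm tr}\,A=0\}$.
> 3. Find an orthogonal $O$ such that $O'AO$ has zero diagonal for all $A\in\mathcal S(U)$.
> 4. Return $(UO,O'V)$.

Since (4) bounds (1) from below, the output can always be checked for optimality. The question is when Step 3 can be carried out.

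## 3 Local Optimization over Rotations

Let $A_1,\dots,A_k$ be traceless real symmetric $d\times d$ matrices. Write $A(\alpha)=\sum_t\alpha_tA_t$ and $q(v)=(v'A_tv)_{t\le k}$, and let $\mathcal S$ be their span.

**Theorem 1 (Simultaneous zero diagonals)** *There are absolute constants $C_0,C$ such that the following hold.*

*(a) If ${\rm sr}(\mathcal S)\ge C_0k$, then $\mathbb R^d$ has an orthonormal basis $v_1,\dots,v_d$ with $q(v_i)=0$ for every $i$.*

*(b) If $\|A(\alpha)\|_{\rm sp}\le\|\alpha\|$ for all $\alpha$, then $\mathbb R^d$ has an orthonormal basis with $\|q(v_i)\|\le Ck/d$ for every $i$.*

*In time ${\rm poly}(d,k,1/\epsilon)$ and with probability at least $1/2$, a randomized algorithm finds a basis as in (b), or in case (a) a basis with $|v_i'Av_i|\le\epsilon\|A\|_F$ for all $i$ and all $A\in\mathcal S$.*

The proof is in Appendix B. The threshold in (a) does not depend on $d$. The assumption in (b) is only a normalization, under which a random basis can have errors of order $\sqrt{k/d}$.

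For comparison, [13, Theorem 1.2] assumes $\|\sum_tA_t^2\|_{\rm sp}\le c/k$ for an orthonormal basis $A_t$ of $\mathcal S$. By Cauchy–Schwarz, this implies ${\rm sr}(\mathcal S)\ge k/c$.

Neither part of Theorem 1 can be improved beyond its constant.

**Proposition 2** *For all sufficiently large $k$ and all $d\ge k$, there are traceless symmetric matrices with $\|A(\alpha)\|_{\rm sp}\le\|\alpha\|$ and ${\rm sr}(\mathcal S)\ge ck$ such that every orthonormal basis contains a vector with $\|q(v)\|\ge ck/d$. Moreover, the zeros of $q$ do not span $\mathbb R^d$.*

The core of Theorem 1 is a statement about local search. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. For an orthogonal matrix $O$ with columns $v_i$, define

$$E_i=\Pi(v_iv_i'),\qquad \Phi(O)=\frac1{2\beta}\log\sum_i\exp\big(\beta\|E_i\|_F^2\big). \tag{5}$$

Then $v_i'Av_i=\langle A,E_i\rangle$ for $A\in\mathcal S$, so $\Phi$ is a smoothed maximum of the squared errors. For skew-symmetric $\Omega$, let $\Phi'[\Omega]$ and $\Phi''[\Omega]$ be the derivatives of $\Phi(Oe^{\tau\Omega})$ at $\tau=0$.

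**Theorem 2 (No spurious local minima)** *Suppose ${\rm sr}(\mathcal S)\ge\rho$ and $\rho^3\ge C_1kd^2$, where $C_1=2\cdot10^9$. For $0<\epsilon\le1$, set*

$$\beta=(4d/\epsilon)^4,\qquad \delta=\epsilon/(20d\beta^2).$$

*At every $O$ with $\max_i\|E_i\|_F\ge\epsilon$, there is a skew-symmetric $\Omega$ with $\|\Omega\|_F=1$ such that $\Phi'[\Omega]\le-\delta$ or $\Phi''[\Omega]\le-\delta$.*

The proof, in Appendix A, shows that the Hessian of the Lagrangian has more negative directions than the linearized equations can block. Counting arguments of this kind are familiar from control theory [16] and low rank semidefinite programming [17]. The obstacle here is that there are $d$ multipliers, which may have very different sizes. We handle this by repeatedly removing the two multipliers that are farthest apart and rescaling by their distance.

Theorem 2 is strongest when the stable rank is proportional to $d$. Appendix B reduces to that case by splitting the space into random blocks while keeping all traces zero.

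**Extensions** Theorem 1(a) yields a rank-one decomposition in the sense of [9, 10] for any number of constraints. Let $Y=RR'$, where $R$ has full column rank $r$, and let symmetric $Q_1,\dots,Q_k$ satisfy $\langle Q_t,Y\rangle=0$. If the span of the $R'Q_tR$ has stable rank at least $C_0k$, then the vectors $y_i=Rv_i$ satisfy

$$Y=\sum_{i=1}^ry_iy_i',\qquad y_i'Q_ty_i=0\quad\text{for all }i,t.$$

## 4 Latent Models with Many Views

We now return to (1). Proofs for this section are in Appendices C and D.

**Theorem 3 (Exactness)** *Let $(U,V)$ be any factorization with $k$ views.*

*(a) If ${\rm sr}(\mathcal S(U))\ge C_0k$, then some orthogonal $O$ satisfies $g(UO,O'V)=\bar g(U,V)$. In particular, if $(U,V)$ minimizes $\bar g$, then (1) and (4) have the same value and $(UO,O'V)$ is a global minimizer of $g$.*

*(b) Without any assumption, some orthogonal $O$ satisfies*

$$g(UO,O'V)\le\bar g(U,V)+C\lambda k^{3/2}\max_t\|U_t\|_{\rm sp}^2 .$$

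*The rotations can be found in randomized time polynomial in the size of $U$ and $1/\epsilon$, up to an additive error $\epsilon\lambda\max_t\|U_t\|_F^2$ in (a).*

The error in (b) does not grow with the number of factors. The condition in (a) can be inferred from the reconstructions alone.

**Proposition 3** *Let $X$ have rank $r$. Then $\nu(X)$ is attained with $r$ factors. Suppose also that each $X_t$ has $r$ nonzero singular values, all in $[a,b]$. Then every optimal pair with $r$ factors satisfies $aI\preceq VV'\preceq bI$. Every factorization obeying these bounds satisfies*

$${\rm sr}(\mathcal S(U))\ge(a/b)^2\,{\rm sr}\big({\rm span}(X_1'X_1,\dots,X_k'X_k)\big).$$

Thus, for well conditioned views, it suffices that no combination of their Gram matrices is concentrated on a few directions. This holds in the following latent model.

**Theorem 4 (Gaussian dictionaries)** *Let $Z_t=G_tV^\circ$ for $t=1,\dots,k$. Here $V^\circ$ is $r\times m$ with $r$ singular values in $[1,\kappa]$, and the $G_t$ are independent $n\times r$ matrices with independent $\mathcal N(0,1/n)$ entries. Let $L(X)=\frac12\|X-Z\|_F^2$, and suppose*

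$$n\ge4r,\qquad r\ge C\kappa^6k,\qquad 0<\lambda\le c\kappa^{-1}\sqrt{r/n}.$$

*With probability at least $1-e^{-cr}$, problems (1) and (4) have the same value, and (1) has a global minimizer with $r$ factors. An $\epsilon$ accurate solution with $r$ factors can then be computed in randomized time ${\rm poly}(k,n,m,1/\epsilon)$.*

Large rank alone does not ensure exactness, and the threshold in Theorem 3(a) must grow linearly with $k$.

**Proposition 4** *In each of the following settings there is an instance with squared loss for which (1) has a strictly larger value than (4):*

*(i) there are three views, and the solution of (4) has any prescribed rank $r\ge2$;*

*(ii) there are $k$ views, for any sufficiently large $k$, and a minimizer of $\bar g$ has ${\rm sr}(\mathcal S(U))\ge ck$.*

## 5 Conclusion and Outlook

We have shown that the multiview model can be trained globally for any number of sufficiently different views, by one convex program followed by one rotation. The underlying theorem determines, up to a constant, the stable rank that guarantees simultaneous zero diagonals. It remains to find the best constant, to obtain a running time logarithmic in $1/\epsilon$, and to treat mixtures of high dimensional views and scalar labels exactly.

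# Supplementary Material

## A Proof of Theorem 2

We may assume $\mathcal S\ne\{0\}$. Then $\rho\le d$, and hence $\rho\ge C_1k$. Put

$$s=\lfloor\rho/100\rfloor\ge\rho/200,\qquad \zeta=\beta^{-2},\qquad \eta=\max_i\|E_i\|_F\in[\epsilon,1].$$

Change coordinates so that $O=I$, with columns $e_i$. Tracelessness gives

$$\sum_iE_i=\Pi(I)=0. \tag{6}$$

### A.1 Preliminaries

By Cauchy interlacing, compressing a symmetric matrix $K$ to a subspace of codimension at most $p$ reduces each of ${\rm tr}\,K_\pm$ by at most the sum of its $p$ largest singular values. This sum is at most $\min\{p\|K\|_{\rm sp},\sqrt p\|K\|_F\}$.

For nonzero $A\in\mathcal S$ we have $\|A\|_{\rm sp}\le\|A\|_F/\sqrt\rho$ and

$${\rm tr}\,A_\pm=\tfrac12\|A\|_{\rm tr}\ge\frac{\|A\|_F^2}{2\|A\|_{\rm sp}}\ge\tfrac12\sqrt\rho\,\|A\|_F.$$

Therefore

$${\rm tr}\,(A|_{\mathcal W})_\pm\ge\tfrac14\sqrt\rho\,\|A\|_F\qquad\text{whenever }{\rm codim}\,\mathcal W\le\rho/4. \tag{7}$$

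Define probabilities $\pi_i\propto\exp(\beta\|E_i\|_F^2)$ and multipliers $M_i=\pi_iE_i\in\mathcal S$. If $\|E_i\|_F<\eta/2$, then $\pi_i\le\exp(-3\beta\epsilon^2/4)<\zeta/8$. Hence

$$\pi_i\ge\zeta/8\quad\Longrightarrow\quad\|E_i\|_F\ge\eta/2. \tag{8}$$

Let $\omega_i=\Omega e_i$. The derivatives of $E_i$ along $e^{\tau\Omega}$ satisfy

$$\dot E_i=\Pi(\omega_ie_i'+e_i\omega_i'),\qquad \langle M_i,\ddot E_i\rangle=2\omega_i'M_i\omega_i+2e_i'M_i\Omega^2e_i.$$

Let $B$ be the matrix with columns $M_ie_i$, and let $\bar B=(B+B')/2$. Differentiating (5) gives

$$\Phi'[\Omega]=\sum_i\langle M_i,\dot E_i\rangle=\langle B-B',\Omega\rangle.$$

We are done unless $\|B-B'\|_F\le\delta$, which we assume from now on. Differentiating again, and using $\|E_i\|_F\le1$, gives

$$\begin{aligned}\Phi''[\Omega]&=\sum_i\langle M_i,\ddot E_i\rangle+\sum_i\pi_i\|\dot E_i\|_F^2+2\beta\,{\rm Var}_{i\sim\pi}\langle E_i,\dot E_i\rangle\\&\le\sum_i\Big(\langle M_i,\ddot E_i\rangle+3\beta\pi_i\|\dot E_i\|_F^2\Big).\end{aligned} \tag{9}$$

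Since $\Omega^2=-\sum_i\omega_i\omega_i'$, we also have

$$\sum_i\langle M_i,\ddot E_i\rangle=2H(\Omega),\qquad H(\Omega):=\sum_i\omega_i'(M_i-\bar B)\omega_i. \tag{10}$$

Call an index *heavy* if $\pi_i\ge\zeta$, and *light* otherwise.

### A.2 Case 1: at most $2s$ indices are heavy

Say $\|E_1\|_F=\eta$. Then $\pi_1\ge1/d$, so index 1 is heavy and $\|M_1\|_F\ge\epsilon/d$.

Consider the vectors that are supported on light indices and orthogonal to $Ae_1$ for all $A\in\mathcal S$. They form a subspace of codimension at most $2s+k\le\rho/4$. By (7), it contains a unit vector $w$ with $w'M_1w\le-\epsilon/(4d^2)$. Take $\Omega=we_1'-e_1w'$, so that $\|\Omega\|_{\rm sp}=1$ and $\|\Omega\|_F^2=2$. We bound the summands in (9).

- For $i=1$, we have $\dot E_1=0$ and $\Omega^2e_1=-e_1$. The summand equals $2w'M_1w-2\pi_1\eta^2\le-\epsilon/(2d^2)$.
- For any other heavy $i$, we have $\Omega e_i=0$, so the summand vanishes.
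- For light $i$, the summand is at most $4\zeta+12\beta\zeta\le16/\beta$.

Hence $\Phi''[\Omega]\le-\epsilon/(2d^2)+16d/\beta\le-\epsilon/(4d^2)\le-\delta\|\Omega\|_F^2$.

### A.3 Case 2: more than $2s$ indices are heavy

Repeat the following $s$ times. Among the remaining indices, remove a pair $i,i'$ that maximizes $\|M_i-M_{i'}\|_F$, and call this distance $m_i=m_{i'}$. Let $S$ be the set of $2s$ removed indices, and let $T$ be the rest. Then $|T|\ge0.98d$. The $m_i$ are nonincreasing in the order of removal, and

$$\|M_i-M_j\|_{\rm sp}\le m_i/\sqrt\rho\qquad(i\in S,\ j\in T). \tag{11}$$

By (6), the mean $\bar E$ of the $E_j$ over $T$ satisfies

$$\|\bar E\|_F\le2s\eta/|T|\le\eta/49. \tag{12}$$

**Step 1: the scales are not too small.** We claim that

$$m_i\ge\zeta\eta/4\qquad(i\in S). \tag{13}$$

The set $T$ contains a heavy index $h$, and $\|M_h\|_F\ge\zeta\eta/2$ by (8). It suffices to find $j\in T$ with $\|M_j-M_h\|_F\ge\|M_h\|_F/2$.

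Suppose there is none. Then every $j\in T$ has $\|M_j\|_F\ge\zeta\eta/4$, so $\pi_j\ge\zeta/4$ and $\|E_j\|_F\ge\eta/2$. Moreover, $E_j$ makes an angle of at most $30^\circ$ with $M_h$. Thus $\|\bar E\|_F\ge0.4\eta$, contradicting (12).

**Step 2: a rescaled Hessian.** For $Y\in\mathbb R^{T\times S}$, set

$$\Omega_{ji}=-\Omega_{ij}=Y_{ji}/\sqrt{m_i}\qquad(j\in T,\ i\in S),$$

and let all other entries vanish. By (10), $H(\Omega)=\langle Y,KY\rangle$ with $K=K_1+K_2$. The possibly nonzero entries of these symmetric operators are

$$K_1[(j,i),(l,i)]=\frac{(M_i-\bar B)_{jl}}{m_i},\qquad K_2[(j,i),(j,p)]=\frac{(M_j-\bar B)_{ip}}{\sqrt{m_im_p}},$$

where $j,l\in T$ and $i,p\in S$. We claim that

$$\|K\|_F\le\sqrt d. \tag{14}$$

The matrix $(M_i-\bar B)_{TT}$ is the symmetric part of the matrix with columns $((M_i-M_l)e_l)_T$, $l\in T$. By (11), $\|K_1\|_F^2\le2sd/\rho\le d/50$.

For $K_2$, order $S$ by time of removal and fix $j\in T$. If $i\le p$, then $\sqrt{m_im_p}\ge m_p$, and

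$$(M_j-\bar B)_{ip}=(M_j-M_p)_{ip}+\tfrac12(B-B')_{ip}.$$

By (11) and (13), the upper triangle of block $j$, including its diagonal, has Frobenius norm at most

$$\sqrt{2s/\rho}+\frac{\delta}{2\min_im_i}\le\frac1{\sqrt{50}}+\frac1{10}<\frac14.$$

So $\|K_2\|_F^2\le d/8$, which proves (14).

**Step 3: the diagonal is nonpositive.** Recall that $A_{jj}=\langle A,E_j\rangle$ for $A\in\mathcal S$. The diagonal entry of $K$ at $(j,i)$ is therefore $-\langle M_i-M_j,E_i-E_j\rangle/m_i$. Now

$$\langle M_i-M_j,E_i-E_j\rangle=\frac{\pi_i+\pi_j}2\|E_i-E_j\|_F^2+\frac{\pi_i-\pi_j}2\big(\|E_i\|_F^2-\|E_j\|_F^2\big).$$

The last term is nonnegative by the definition of $\pi$. Hence

$$K[(j,i),(j,i)]\le-\frac{\pi_i}{2m_i}\|E_i-E_j\|_F^2\le0. \tag{15}$$

**Step 4: the trace norm is large.** Let $K^{(i)}$ be the principal block of $K$ on $T\times\{i\}$. Fix a removed pair $i,i'$, and write

$$m=m_i,\qquad A=(M_i-M_{i'})/m,\qquad N=\|K^{(i)}\|_{\rm tr}+\|K^{(i')}\|_{\rm tr}.$$

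The matrices $A_{TT}$ and $K^{(i)}-K^{(i')}$ agree off the diagonal, because $\bar B$ cancels. Deleting the diagonal of a matrix at most doubles its trace norm. Also $|A_{jj}|\le\eta$, since $\|A\|_F=1$. With (7) this gives

$$\tfrac12\sqrt\rho\le\|A_{TT}\|_{\rm tr}\le2N+d\eta. \tag{16}$$

One member of the pair, say $i$, has $\|M_i\|_F\ge m/2$. Then $\pi_i\ge m/(2\eta)\ge\zeta/8$ by (13), so $\|E_i\|_F\ge\eta/2$ by (8). By (12),

$$\sum_{j\in T}\|E_i-E_j\|_F^2\ge|T|\,\|E_i-\bar E\|_F^2\ge d\eta^2/5.$$

Thus (15) gives $N\ge|{\rm tr}\,K^{(i)}|\ge d\eta/20$. Substituting into (16) yields $N\ge\sqrt\rho/44$.

The trace norm of $K$ is at least the sum of the trace norms of its diagonal blocks, so $\|K\|_{\rm tr}\ge s\sqrt\rho/44$. Since ${\rm tr}\,K\le0$,

$${\rm tr}\,K_-\ge\frac{s\sqrt\rho}{88}\ge\frac{\rho^{3/2}}{17600}\ge2d\sqrt k. \tag{17}$$

**Step 5: a descent direction.** The equations $\dot E_1=\dots=\dot E_d=0$ define a subspace $\mathcal Y\subseteq\mathbb R^{T\times S}$ of codimension at most $kd$. By interlacing, (14) and (17),

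$${\rm tr}\,(K|_{\mathcal Y})_-\ge2d\sqrt k-\sqrt{kd}\sqrt d\ge d.$$

Since $\dim\mathcal Y\le d^2$, some unit $Y\in\mathcal Y$ has $\langle Y,KY\rangle\le-1/d$. For the corresponding $\Omega$, equations (9) and (10) give $\Phi''[\Omega]\le-2/d$. By (13), $\|\Omega\|_F^2\le8/(\zeta\epsilon)$. Hence

$$\Phi''[\Omega]/\|\Omega\|_F^2\le-\zeta\epsilon/(4d)\le-\delta.\qquad\blacksquare$$

**Corollary 1** *Under the hypothesis of Theorem 2, there is an orthonormal basis with all $E_i=0$. A basis with all $\|E_i\|_F<\epsilon$ can be computed in time ${\rm poly}(d,k,1/\epsilon)$.*

**Proof:** By Theorem 2, a global minimizer of $\Phi$ has $\max_i\|E_i\|_F<\epsilon$. Let $\epsilon\to0$ and use compactness of the orthogonal group.

For the algorithm, note that $0\le\Phi\le1$. Along $Oe^{\tau\Omega}$ with $\|\Omega\|_F=1$, its second and third derivatives are $O(\beta^2)$. A direction as in Theorem 2 is given by the normalized gradient or by a least eigenvector of the Hessian, with the sign chosen so that $\Phi'[\Omega]\le0$. A step of length $\tau=c\delta/\beta^2$ decreases $\Phi$ by at least $\delta\tau^2/4$. So only polynomially many steps can occur. ■

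## B Proof of Theorem 1

We use two standard facts.

- If $f$ is $1$-Lipschitz in the Frobenius norm and $O$ is Haar distributed on $SO(d)$, then $\Pr(|f-\mathbb Ef|>u)\le2e^{-cdu^2}$ [18, Chapter 5].
- The unit sphere of $\mathbb R^p$ has a $u$-net of size at most $(3/u)^p$ for $u\le1$. The spectral norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $\frac14$-net [19].

Call a linear map $\alpha\mapsto A(\alpha)$, from a Euclidean space of dimension at most $k$ to traceless symmetric matrices, *$\rho$-normalized* if

$$\max\{\|A(\alpha)\|_F,\ \sqrt\rho\,\|A(\alpha)\|_{\rm sp}\}\le\|\alpha\|.$$

### B.1 Halving the space

**Lemma 1** *Let $A(\cdot)$ be $\rho$-normalized with $\rho\ge k$, and suppose $\mu=(\rho/d)^{1/4}\le c$. Then $\mathbb R^d$ is an orthogonal sum of two subspaces, of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, such that the compression $\tilde A(\alpha)$ to either one is traceless and satisfies*

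$$\|\tilde A(\alpha)\|_F\ge\tfrac12(1-C\mu)\|A(\alpha)\|_F,$$

$$\max\{\|\tilde A(\alpha)\|_F,\ \sqrt\rho\,\|\tilde A(\alpha)\|_{\rm sp}\}\le\tfrac12(1+C\mu)\|\alpha\|.$$

**Proof:** Let $\mathcal S$ be the image of the map, and let $\Pi$ project onto it. Let $P$ be a uniformly random orthogonal projection of rank $\lfloor d/2\rfloor$, and put $Q=I-P$. The $\mu$-nets used below have logarithmic size at most $k\log(C/\mu)\le\mu^4d\log(C/\mu)$. For small $\mu$, this is an arbitrarily small fraction of $\mu^2d$.

*Frobenius norms.* Fix $A\in\mathcal S$ with $\|A\|_F=1$. In a random orthonormal basis, a diagonal entry of $A$ has second moment $2/(d(d+2))$. An off-diagonal entry has second moment $1/((d-1)(d+2))$. So each of $\|PAP\|_F^2$, $\|PAQ\|_F^2$ and $\|QAQ\|_F^2$ has mean $\frac14+O(1/d)$.

The three norms are $2$-Lipschitz functions of the basis. By concentration and a $\mu$-net, with probability at least $1-Ce^{-c\mu^2d}$,

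$$\|PAP\|_F,\ \|PAQ\|_F,\ \|QAQ\|_F=(\tfrac12+O(\mu))\|A\|_F\qquad\text{for all }A\in\mathcal S. \tag{18}$$

*Spectral norms.* Fix a unit $\alpha$, and let $R=\lceil\mu^2d\rceil$. Split $A(\alpha)=A^{\rm top}+A^{\rm tail}$, where $A^{\rm top}$ retains the $R$ eigenvalues of largest magnitude. Then $\|A^{\rm tail}\|_{\rm sp}\le R^{-1/2}\le\mu/\sqrt\rho$.

Apply concentration, with deviation a large multiple of $\mu$, on a $\frac14$-net of the unit sphere in the range of $A^{\rm top}$. With probability at least $1-e^{-\mu^2d}$, all unit $x$ in that range satisfy $\|Px\|^2,\|Qx\|^2\le\frac12+O(\mu)$. Either compression then shrinks $\|A^{\rm top}\|_{\rm sp}$ by a factor $\frac12+O(\mu)$.

A $\mu$-net over $\alpha$ now gives, with probability at least $1-Ce^{-c\mu^2d}$,

$$\|PA(\alpha)P\|_{\rm sp},\ \|QA(\alpha)Q\|_{\rm sp}\le(\tfrac12+O(\mu))\|\alpha\|/\sqrt\rho\qquad\text{for all }\alpha. \tag{19}$$

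*Traces.* The diagonal entries of $A$ in a random basis are exchangeable and sum to zero, so their correlations are nonpositive. Hence $\mathbb E({\rm tr}\,AP)^2\le\|A\|_F^2/d$, and $\mathbb E\|\Pi(P)\|_F^2\le k/d\le\mu^4$. With probability at least $3/4$,

$$\|\Pi(P)\|_F\le2\mu^2. \tag{20}$$

Fix $P$ satisfying (18)–(20). For $N\in\mathcal S$, set

$$\Omega_N=QNP-PNQ,\qquad F(N)=\Pi(e^{\Omega_N}Pe^{-\Omega_N}).$$

The derivative $DF(0)N=\Pi(QNP+PNQ)$ is self-adjoint on $\mathcal S$, with quadratic form $2\|PNQ\|_F^2$. By (18), $DF(0)=\frac12I+O(\mu)$.

We have $\|\Omega_N\|_F\le\|N\|_F$, and the exponentials are orthogonal. Duhamel's formula therefore bounds the second derivative of $F$ by an absolute constant. For small $\mu$, the map $N\mapsto N-2F(N)$ is thus a $\frac12$-contraction on the ball $\|N\|_F\le8\mu^2$. By (20), it maps this ball into itself.

At its fixed point, the projection $\tilde P=e^{\Omega_N}Pe^{-\Omega_N}$ satisfies ${\rm tr}\,A\tilde P={\rm tr}\,A(I-\tilde P)=0$ for all $A\in\mathcal S$. Since $\|\tilde P-P\|_{\rm sp}=O(\mu^2)$, the estimates (18) and (19) persist. Take the range and the kernel of $\tilde P$. ■

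### B.2 Assembling the basis

**Lemma 2** *Let $\rho=C_0k$, with $C_0$ a sufficiently large absolute constant. Let $A(\cdot)$ be $\rho$-normalized, and let $\mathcal A$ be a subspace on which $\|A(\alpha)\|_F\ge\|\alpha\|/\sqrt2$. Then there is an orthonormal basis with*

$$v_i'A(\alpha)v_i=0\quad(\alpha\in\mathcal A),\qquad |v_i'A(\alpha)v_i|\le C\sqrt\rho\,\|\alpha\|/d\quad(\text{all }\alpha).$$

**Proof:** Fix a large absolute constant $D$. Apply Lemma 1 recursively to every block of dimension greater than $D\rho$, rescaling the map each time so that it stays $\rho$-normalized.

Along any branch the dimensions decrease geometrically, so the values of $\mu$ sum to $O(D^{-1/4})$. Choose $D$ so that Lemma 1 always applies, $\prod(1+C\mu)\le2$ and $\prod(1-C\mu)\ge\frac12$.

Consider a final block at depth $j$. Its dimension is at most $D\rho$ and at least $2^{-j}d-1$, so $2^{-j}\le2D\rho/d$. The compressions to it are traceless and satisfy

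$$\|\tilde A(\alpha)\|_F\ge2^{-j-1}\|A(\alpha)\|_F,\qquad\|\tilde A(\alpha)\|_{\rm sp}\le2^{1-j}\|\alpha\|/\sqrt\rho.$$

The second bound gives the claimed inequality for every unit vector in the block. Together, the two bounds show that $\{\tilde A(\alpha):\alpha\in\mathcal A\}$ has stable rank at least $\rho/32$.

If $C_0\ge32^3C_1D^2$, then $(\rho/32)^3\ge C_1k(D\rho)^2$. So Corollary 1 supplies a basis of the block on which these forms vanish. Take the union of the block bases. ■

**Proof of Theorem 1:** For (a), parametrize $\mathcal S$ isometrically and let $\mathcal A$ be the whole parameter space. The map is $\rho$-normalized because ${\rm sr}(\mathcal S)\ge\rho$.

For (b), use the Euclidean norm $|\alpha|^2=\|A(\alpha)\|_F^2+\rho\|\alpha\|^2$, for which the map is $\rho$-normalized. Let $\mathcal A$ be spanned by the eigenvectors of the Gram matrix $(\langle A_s,A_t\rangle)$ with eigenvalue at least $\rho$. On $\mathcal A$ we have $\|A(\alpha)\|_F\ge|\alpha|/\sqrt2$.

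Write $\alpha=\alpha_1+\alpha_2$ with $\alpha_1\in\mathcal A$ and $\alpha_2\perp\mathcal A$. Then $|\alpha_2|\le\sqrt{2\rho}\,\|\alpha\|$, and Lemma 2 gives

$$|\langle\alpha,q(v_i)\rangle|=|v_i'A(\alpha_2)v_i|\le C\rho\|\alpha\|/d.$$

This proves (b).

It remains to check the running time. There are fewer than $d$ splits. In each, test (20) and resample if it fails. For a block of dimension $d'$ there are two cases.

- If $\mu^2d'\ge C\log d$, then (18) and (19) fail with probability at most $d^{-3}$ and need no test.
- Otherwise, grid nets of size $(C/\mu)^k\le{\rm poly}(d)$ are available. Test (18) and (19) on them, and resample if necessary.

Each sample passes its tests with probability at least $1/2$, so $O(\log d)$ samples per split suffice with high probability.

Iterating the contraction $O(\log(d/\epsilon))$ times makes the traces at most $\xi\|A\|_F$, where $\xi=c(\epsilon/d)^2$. Replace each compression by its traceless part. This change is absorbed in the $C\mu$ terms of Lemma 1, and it adds $O(\xi\log d)\|A\|_F$ to the final errors. Finally, apply the algorithm of Corollary 1 to each block with accuracy $\epsilon/2$. For (b), it suffices to take $\epsilon=d^{-3/2}$, since $\|A(\alpha)\|_F\le\sqrt d\|\alpha\|$. ■

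## C Proofs of Theorem 3, Proposition 3 and Theorem 4

### C.1 Theorem 3

Let $U\ne0$ have $r$ columns. Put $A_t=U_t'U_t$ and $\tau_t={\rm tr}\,A_t$, and say $\tau_1=\max_t\tau_t$. If $O$ has columns $o_i$, then

$$g(UO,O'V)-\bar g(U,V)=\frac\lambda2\Big(\sum_i\max_to_i'A_to_i-\tau_1\Big). \tag{21}$$

For (a), the matrices $D_t=A_t-(\tau_t/\tau_1)A_1$ lie in $\mathcal S(U)$. Theorem 1(a) gives a basis with

$$o_i'A_to_i=(\tau_t/\tau_1)\,o_i'A_1o_i\le o_i'A_1o_i.$$

So (21) vanishes. Since $\|D_t\|_F\le2\tau_1$, a basis of accuracy $\epsilon/r$ makes (21) at most $\epsilon\lambda\tau_1$.

For (b), let $\sigma=\max_t\|A_t\|_{\rm sp}$. The matrices $(A_t-\tau_tI/r)/(\sigma\sqrt k)$ satisfy the hypothesis of Theorem 1(b). Hence $o_i'A_to_i\le\tau_1/r+Ck^{3/2}\sigma/r$ for all $i,t$. Substitute into (21). ■

### C.2 Proposition 3

Take an optimal pair $(U,V)$. Project the columns of $V$ onto the row space of $U$. Then restrict the inner dimension to the column space of the new $V$. Neither operation changes $UV$ or increases a norm. Afterwards $U$ is injective and $V$ is surjective, so there are exactly $r$ factors.

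Now fix an optimal pair with $r$ factors, and compare it with $(UJ^{1/2},J^{-1/2}V)$ for $J\succ0$. The convex function

$$J\mapsto\max_t\langle U_t'U_t,J\rangle+\langle VV',J^{-1}\rangle$$

is minimized at $J=I$. Thus $\sum_tw_tU_t'U_t=VV'$ for some probability vector $w$, and consequently

$$\sum_tw_tX_t'X_t=(V'V)^2.$$

Each $X_t$ has rank $r$, so it has the same row space as $X$. On that space the left side lies between $a^2I$ and $b^2I$. This proves $aI\preceq VV'\preceq bI$.

Finally, for $A=\sum_t\alpha_tU_t'U_t$ we have $V'AV=\sum_t\alpha_tX_t'X_t$. The inequalities $\|V'AV\|_F\le b\|A\|_F$ and $\|V'AV\|_{\rm sp}\ge a\|A\|_{\rm sp}$ give the stable rank bound. ■

### C.3 Theorem 4

We use two estimates from [19].

- For $n\ge r$, the singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$.
- For independent standard Gaussians $\gamma_j$,

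$$\Pr\Big(\Big|\sum_ja_j(\gamma_j^2-1)\Big|>u\Big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\|a\|^2},\frac u{\|a\|_\infty}\Big\}\Big). \tag{22}$$

Projecting the rows of $V$ onto the row space of $V^\circ$ increases neither $g$ nor $\bar g$. We may therefore assume $m=r$.

*The data.* Except with probability $2ke^{-n/32}$, all singular values of all $G_t$ lie in $[\frac14,2]$. Write

$$\Gamma(\alpha)=\sum_t\alpha_tG_t'G_t,\qquad N(\alpha)=\Big|\sum_t\alpha_t\Big|+\sqrt{r/n}\,\|\alpha\|.$$

Apply (22) with $u=C\sqrt{r/n}$ on $\frac14$-nets of the spheres in $\mathbb R^k$ and $\mathbb R^r$. Except with probability $e^{-r}$,

$$\Big\|\Gamma(\alpha)-\Big(\sum_t\alpha_t\Big)I\Big\|_{\rm sp}\le C\sqrt{r/n}\,\|\alpha\|\qquad\text{for all }\alpha. \tag{23}$$

Next, split the columns of each $G_t$ into two nearly equal groups, and condition on the first groups having singular values at least $\frac14$. For a fixed unit $\alpha$, the off-diagonal block of $\Gamma(\alpha)$ has independent Gaussian columns with covariance at least $I/(16n)$. By (22), its Frobenius norm is at least $cr/\sqrt n$, except with probability $2e^{-cr^2}$.

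By (23), this norm is $Cr/\sqrt n$-Lipschitz in $\alpha$. A net of constant mesh therefore gives $\|\Gamma(\alpha)\|_F\ge cr\|\alpha\|/\sqrt n$ for all $\alpha$. Equation (23) also gives

$$\|\Gamma(\alpha)\|_F\ge\sqrt r\Big(\Big|\sum_t\alpha_t\Big|-C\sqrt{r/n}\,\|\alpha\|\Big).$$

A suitable convex combination of these two bounds yields $\|\Gamma(\alpha)\|_F\ge c_2\sqrt r\,N(\alpha)$ for an absolute constant $c_2>0$. Multiplying by $V^\circ$ on both sides, we obtain

$$\Big\|\sum_t\alpha_tZ_t'Z_t\Big\|_F\ge c_2\sqrt r\,N(\alpha),\qquad\Big\|\sum_t\alpha_tZ_t'Z_t\Big\|_{\rm sp}\le C\kappa^2N(\alpha). \tag{24}$$

*The solution.* Let $\hat X$ solve (4), and put $\Lambda=(Z-\hat X)/\lambda$. Then $\Lambda$ is a subgradient of the norm $\nu$, so $\langle\Lambda,X\rangle\le\nu(X)$ for all $X$. Testing on rank-one matrices gives $\sum_t\|\Lambda_tv\|\le1$ for every unit $v$.

In particular, $\|\hat X_t-Z_t\|_{\rm sp}\le\lambda\le\frac18$. The singular values of each $\hat X_t$ thus lie in $[\frac18,3\kappa]$. For unit $v$, we also get

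$$\Big|\sum_t\alpha_t\big(\|\hat X_tv\|^2-\|Z_tv\|^2\big)\Big|\le5\kappa\lambda\|\alpha\|_\infty\le\frac{c_2}4N(\alpha).$$

So (24) holds for $\hat X$ with adjusted constants. By Proposition 3, an optimal pair with $r$ factors has ${\rm sr}(\mathcal S(U))\ge cr/\kappa^6\ge C_0k$. Theorem 3(a) proves exactness.

*The computation.* By Proposition 3, adding the constraints $\frac18I\preceq W\preceq3\kappa I$ to (4) does not change its value. Solve this semidefinite program to accuracy $\xi$, obtaining a feasible $(X,P,W)$. Set $V=W^{1/2}$ and $U=XW^{-1/2}$. Then $UU'\preceq P$, so $(U,V)$ is $\xi$ accurate for $\bar g$.

Strong convexity gives $\|X-\hat X\|_F\le\sqrt{2\xi}$. For $\xi\le cr/(\kappa^2n)$, this changes $\sum_t\alpha_tX_t'X_t$ by at most $\frac{c_2}4N(\alpha)$ in spectral norm. The stable rank bound therefore holds for $U$ as well. Take also $\xi\le\epsilon/2$, and apply the algorithm of Theorem 3. ■

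## D Proofs of Propositions 2 and 4

### D.1 Proposition 2

Let $p=\lfloor c_0k\rfloor$ for a small absolute constant $c_0$. Take independent standard Gaussian elements $F_1,\dots,F_k$ of the Euclidean space of traceless symmetric $p\times p$ matrices. Write $F(\alpha)=\sum_t\alpha_tF_t$ and $f(x)=(x'F_tx)_t$.

For unit $\alpha$ and $x$, the variable $x'F(\alpha)x$ is $\mathcal N(0,1-1/p)$. By a net argument, with probability tending to one,

$$\|F(\alpha)\|_{\rm sp}\le C_2\sqrt k\,\|\alpha\|\qquad\text{for all }\alpha,$$

where $C_2\ge1$ does not depend on $c_0$. On this event, $f$ is $2C_2\sqrt k$-Lipschitz on the sphere.

For a fixed unit $x$, (22) gives $\|f(x)\|\ge\sqrt k/2$, except with probability $2e^{-ck}$. A net of mesh $1/(8C_2)$ has at most $(24C_2)^p$ points. Hence, for small $c_0$ and with probability tending to one,

$$\|f(x)\|\ge\tfrac14\sqrt k\,\|x\|^2\qquad\text{for all }x. \tag{25}$$

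The map $\alpha\mapsto F(\alpha)$ is a Gaussian matrix with $p(p+1)/2-1$ rows and $k$ columns. So also $\|F(\alpha)\|_F\ge p\|\alpha\|/2$ for all $\alpha$, with probability tending to one.

Let $A_t$ be $F_t/(C_2\sqrt k)$, padded with zeros to size $d$. Then $\|A(\alpha)\|_{\rm sp}\le\|\alpha\|$ and ${\rm sr}(\mathcal S)\ge p^2/(4C_2^2k)\ge ck$.

In any orthonormal basis, some vector has squared norm at least $p/d$ on the first $p$ coordinates. By (25), it has $\|q(v)\|\ge ck/d$. Also by (25), every zero of $q$ vanishes on these coordinates. ■

### D.2 Proposition 4

Let $D_1,\dots,D_k$ be traceless symmetric $r\times r$ matrices with $\sum_tD_t=0$ and $\|D_t\|_{\rm sp}\le\frac12$. Suppose their common zeros do not span $\mathbb R^r$. Let $R$ stack the matrices $R_t=(I+D_t)^{1/2}$, and put

$$\Lambda=R/k,\qquad Z=R+\lambda\Lambda,\qquad L(X)=\tfrac12\|X-Z\|_F^2.$$

Since $\frac1k\sum_tR_t'R_t=I$, every pair $(U,V)$ satisfies

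$$\langle\Lambda,UV\rangle=\frac1k\sum_t\langle R_tV',U_t\rangle\le\frac12\Big(\max_t\|U_t\|_F^2+\|V\|_F^2\Big).$$

Thus $\bar g(U,V)\ge L(X)+\lambda\langle\Lambda,X\rangle$ for $X=UV$. The right side is uniquely minimized at $X=R$, with value $L(R)+\lambda r=\bar g(R,I)$. So $(R,I)$ minimizes $\bar g$, and $\mathcal S(R)={\rm span}(D_1,\dots,D_k)$.

The minimum in (1) is attained, by compactness of its set of normalized rank-one factors and Carathéodory's theorem. Suppose it equals $L(R)+\lambda r$. Then

$$R=\sum_i\sigma_iu_iv_i',\qquad\sigma_i>0,\qquad\sum_i\sigma_i=r=\langle\Lambda,R\rangle,$$

where $\|v_i\|=1$ and every block of $u_i$ has norm at most one. On the other hand,

$$u_i'\Lambda v_i\le\frac1k\sum_t\|R_tv_i\|\le\Big(\frac1k\sum_t\|R_tv_i\|^2\Big)^{1/2}=1.$$

Equality must hold for every $i$. This forces $\|R_tv_i\|=1$, that is, $v_i'D_tv_i=0$, for every $t$. But the $v_i$ span $\mathbb R^r$, because $R$ has rank $r$. This contradiction shows that there is a gap.

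For (i), take

$$D_1=\tfrac14(e_1e_1'-e_2e_2'),\qquad D_2=\tfrac14(e_1e_2'+e_2e_1'),\qquad D_3=-D_1-D_2.$$

Their common zeros vanish on the first two coordinates.

For (ii), take $k-1$ matrices from Proposition 2, divide them by $2k$, and let $D_k$ be minus their sum. ■
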